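# Conditional Feature Importance with rank tests: Consistency, Quantiles and Resistance metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Permutation Importance (CPI) compares the loss of a model before and after one feature is resampled given the others. A Wilcoxon test on these loss differences controls the type-I error in finite samples. We ask for which losses it also detects every important feature. The quadratic loss is not one of them: the power can tend to zero with Gaussian features, a linear regression function, and an exact model and sampler.

We give a sufficient condition with a finite-sample power bound, and exact characterizations in three families. A convex regression loss must be of **quantile** type. A kernel score must come from a **resistance metric**, which excludes every continuous strictly proper kernel score in dimension two or more. In classification with several outputs, raising one logit must never raise the probability of another class. Finally, in any dimension, the loss of **vector quantile regression** gives a rank test that is consistent against every departure from conditional independence.

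## 1 Introduction

Predictive models are often used to decide which measurements deserve further study. A selection procedure should then meet two requirements. It should rarely select a useless feature, and it should find a useful one once enough data are available.

Conditional Feature Importance (Strobl et al., 2008) measures usefulness by the increase in loss when a feature is redrawn from its conditional distribution. Reyero Lobo et al. (2025) relate its implementation, CPI, to the Total Sobol Index (TSI). For inference, they propose a Wilcoxon or sign test on the individual loss differences and bound its type-I error. The Wilcoxon version is the most powerful procedure in their real-data experiments.

This leaves the second requirement open. A positive TSI forces the *mean* loss difference to be positive, whereas a rank test responds to another functional. However, the distribution of the differences is not arbitrary, because the model minimizes the loss that is being ranked. We therefore ask: **for which losses does optimality of the model force the ranks to agree with the mean?**

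Our contributions are the following:

- A Gaussian example in which the Wilcoxon procedure, as proposed, has power tending to zero for the only important feature.
- A stochastic ordering condition on the loss that implies consistency, with a power bound for estimated models and samplers.
- Exact answers for convex regression losses, kernel scores and multi-output classification, and a general obstruction for finite-dimensional predictions.
- For multivariate outputs, an impossibility theorem for kernel scores and a universally consistent test based on vector quantiles.

All proofs are given in the appendices.

## 2 Framework

### 2.1 Setting

The test sample consists of $n$ independent copies of $(X,y)\in\mathbb R^p\times\mathcal Y$, and we study feature $j$. Predictions lie in a set $\mathcal A$ and are evaluated by a loss $\ell:\mathcal A\times\mathcal Y\to\mathbb R$. We only consider laws and models for which the losses involved are integrable.

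We write $Pf$ for $\int f\,dP$, and $P_x$ for the law of $y$ given $X=x$. A *Bayes prediction* for $P$ minimizes $a\mapsto P\ell(a,\cdot)$. A *Bayes model* is a measurable $m$ such that $m(x)$ is a Bayes prediction for $P_x$.

**Definition 2.1 (TSI).** The Total Sobol Index of feature $j$ is
$$\psi_{\rm TSI}=\inf_f\mathbb E\,\ell(f(X^{-j}),y)-\mathbb E\,\ell(m(X),y).$$

Let $\widetilde X$ agree with $X$ outside coordinate $j$. Given $(X,y)$, its $j$-th coordinate is drawn from the conditional law $P_j^\star(\cdot\mid X^{-j})$ of $X^j$. For a model $\widehat m$ trained on separate data, which we treat as fixed, put
$$D=\ell(\widehat m(\widetilde X),y)-\ell(\widehat m(X),y).$$
CPI is the average of the copies $D_1,\dots,D_n$.

**Definition 2.2 (Rank tests).** Discard the zero differences, let $R_i$ be the mid-rank of $|D_i|$, and set $T=\sum_i\operatorname{sign}(D_i)R_i$. The Wilcoxon p-value is the probability that this sum is at least $T$ when its signs are redrawn independently and uniformly. The test rejects when the p-value is at most $\alpha\in(0,1/2)$. The sign test uses $R_i=1$.

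If $y$ is independent of $X^j$ given $X^{-j}$, then $D$ is symmetric and both tests have level $\alpha$. Their power is governed by the *drifts*
$$\theta_W=\mathbb E\big[\operatorname{sign}(D+D')\mathbf 1_{DD'\ne0}\big],\qquad \theta_S=\mathbb E\operatorname{sign}(D),$$
where $D'$ is an independent copy of $D$.

**Lemma 2.3 (Drift and power).** Suppose $\theta_W\neq0$ and $n\ge128\log(1/\alpha)/\theta_W^2$. With probability at least $1-e^{-n\theta_W^2/24}$, the Wilcoxon test rejects if $\theta_W>0$ and does not reject if $\theta_W<0$. If $\theta_S<0$, the sign test has power at most $e^{-n\theta_S^2/2}$.

**Definition 2.4 (Rank-consistent and misleading losses).** Use a Bayes model and the exact sampler.

- A loss is *rank-consistent* if the Wilcoxon power tends to one for every law with $\psi_{\rm TSI}>0$ and every Bayes model.
- A loss is *misleading* if, for some finitely supported law with $\psi_{\rm TSI}>0$, both drifts are negative for every Bayes model.

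With a misleading loss, both tests can have exponentially small power for an important feature.

### 2.2 Related work

The closest work is Reyero Lobo et al. (2025, Algorithm 1 and Theorem 5.1). Their consistency result concerns a different, mean-based test and is not affected by our counterexamples. Semi-knockoffs (Reyero Lobo et al., 2026) also use rank tests to control the type-I error. Lei et al. (2018) apply such tests to refitting-based importance, and Burk et al. (2026) implement that approach for general losses. Watson and Wright (2021) test the mean of $D$ directly.

It is classical that rank tests do not test a mean; see Diebold and Mariano (1995) for loss differences. The favourable behaviour of medians in sign comparisons goes back to Pitman (1937). To our knowledge, the losses for which a rank test is always consistent have not been characterized.

We use the geometry of effective resistances (Fiedler, 2011; Kigami, 2001), the substitutes condition of demand theory (Berry et al., 2013), and vector quantiles (Carlier et al., 2016).

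## 3 Power of the rank tests

### 3.1 The quadratic loss

**Proposition 3.1 (Vanishing power).** Let $X\sim\mathcal N(0,I_p)$ and $y=WX^1$. Here $W$ is independent of $X$, and equals $-1$ with probability $0.9$ and $19$ otherwise. For the quadratic loss and $j=1$, we have $m(x)=x^1$ and $\psi_{\rm TSI}=1$, but $\theta_W<-1/6$ and $\theta_S<0$.

Both powers also tend to zero when the model is fitted by least squares on a growing training set and the sampler permutes least-squares residuals of $X^1$ on $X^{-1}$.

A two-sided test does not solve the problem, since another law of $W$ with mean one gives $\theta_W=0$ (Appendix B.2).

### 3.2 Ordered losses

Let $a$ and $b$ be Bayes predictions for $P$ and $Q$, and let $d=\ell(b,\cdot)-\ell(a,\cdot)$. Optimality gives $Pd\ge0\ge Qd$. We strengthen the comparison of these means to a comparison of distributions.

**Definition 3.2 (Ordered loss).** A loss is *ordered* if $P(d>t)\ge Q(d>t)$ for all such $P,Q,a,b$ and all $t\in\mathbb R$.

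For instance, the logarithmic loss on positive densities is ordered. Here $d=\log(dP/dQ)$, so $P\ge Q$ on $\{d>t\}$ when $t\ge0$, and $P\le Q$ on its complement when $t<0$.

For an arbitrary model, write $d_{x,\tilde x}=\ell(\widehat m(\tilde x),\cdot)-\ell(\widehat m(x),\cdot)$. Define its *ordering defect* and its excess risk by
$$\Delta=\mathbb E\sup_t\,(P_{\widetilde X}-P_X)(d_{X,\widetilde X}>t),\qquad \mathrm{Exc}=\mathbb E\,\ell(\widehat m(X),y)-\mathbb E\,\ell(m(X),y).$$
We also allow a sampler $P'_j$ trained on separate data and run independently on each test point. Its error is
$$\delta=\mathbb E\,d_{\rm TV}\big(P'_j(\cdot\mid X^{-j}),P_j^\star(\cdot\mid X^{-j})\big).$$

**Theorem 3.3 (Consistency and power).** Every ordered loss is rank-consistent. Moreover, for any loss and any model with $0\le\ell(\widehat m(x),y)\le B$ for all $x,y$, the drift obtained with $P_j'$ satisfies
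$$\theta_W\ge\frac{(\psi_{\rm TSI}-\mathrm{Exc})_+^2}{B^2}-2\Delta-4\delta .$$
If the loss is ordered and $\widehat m(x)$ is a Bayes prediction for $\widehat P_x$, then $\Delta\le2\,\mathbb E\,d_{\rm TV}(\widehat P_X,P_X)$.

Hence, for a bounded ordered loss and small estimation errors, a test sample of order $(B/\psi_{\rm TSI})^4\log(1/\alpha)$ suffices.

The proof only needs the ordering for the pairs $(P_X,P_{\widetilde X})$ that occur. For the quadratic loss this holds under independent additive noise, because $d$ is affine and the laws $P_x$ are translates of each other. Simulations with such noise therefore cannot reveal the failure in Proposition 3.1.

## 4 Characterization of rank-consistent losses

### 4.1 Finite-dimensional predictions

**Assumption 4.1 (Convex loss).** The set $\mathcal A\subset\mathbb R^k$ is open and convex, and each $\ell(\cdot,y)$ is convex. Each $a\in\mathcal A$ is the unique Bayes prediction for some finitely supported law.

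**Theorem 4.2 (Gradient obstruction).** Under Assumption 4.1, suppose that $\ell(\cdot,y_1),\dots,\ell(\cdot,y_N)$ are differentiable at some $a$. Suppose that their gradients $V_1,\dots,V_N$ are distinct and nonzero, and that $0$ is interior to their convex hull. Then the loss is misleading, except possibly when $N=k+1$, or when $N=2k$ and $\{V_i\}=\{-V_i\}$.

Thus a rank-consistent loss can only have a few distinct gradients at such a prediction. The following losses have too many:

- the Poisson and Gaussian likelihood losses, in their natural parameters;
- the Euclidean distance for $k\ge2$, and the $\ell_1$ distance for $k\ge3$;
- the sum of binary cross-entropies over $k\ge2$ possibly dependent labels.

On the real line the obstruction gives a complete answer.

**Theorem 4.3 (Regression losses).** Let $\mathcal A=\mathcal Y=\mathbb R$, and let $\ell(\cdot,y)$ be convex with minimum $0$ attained only at $y$. Suppose that
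$$\ell(a,y)=\begin{cases}\int_y^a w_+(t)\,dt,& a\ge y,\\[2pt] \int_a^y w_-(t)\,dt,& a\le y,\end{cases}\tag{1}$$
with $w_+>0$ nondecreasing and $w_->0$ nonincreasing. Then the loss is ordered. If it is not of this form, it is misleading.

In particular, among such losses that depend only on $y-a$, the rank-consistent ones are exactly the positive multiples of the pinball losses.

The Bayes predictions of (1) are the $\Lambda$-quantiles with $\Lambda=w_-/(w_++w_-)$; see Burzoni et al. (2017). The absolute loss is rank-consistent. The Huber loss is misleading, however small its threshold.

### 4.2 Kernel scores

One can keep the quadratic loss and change the encoding of the output. Let $\Phi$ be an injective measurable map from $\mathcal Y$ into a separable Hilbert space $\mathcal A$, and set
$$\ell(a,y)=\|a-\Phi(y)\|^2.\tag{2}$$
At the Bayes prediction $a=P\Phi$, this is the kernel score of $P$ (Gneiting and Raftery, 2007).

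**Definition 4.4 (Resistance metric; Kigami, 2001).** A function on $\mathcal Y\times\mathcal Y$ is a *resistance metric* if, on each finite $S\subset\mathcal Y$, it is the effective resistance of a connected network with vertex set $S$ and nonnegative conductances.

**Theorem 4.5 (Kernel scores).** If $\|\Phi(y)-\Phi(z)\|^2$ is a resistance metric, then the loss (2) is ordered. Otherwise it is misleading.

The Brier score corresponds to a complete graph with equal conductances. The continuous ranked probability score (CRPS) has $\|\Phi(y)-\Phi(z)\|^2=|y-z|$ on $\mathbb R$, which corresponds to resistors in series. Both are rank-consistent. The Gaussian-kernel score is misleading, since $2-2e^{-|y-z|^2}$ violates the triangle inequality, which effective resistances satisfy.

In higher dimension, no choice of continuous kernel helps.

**Theorem 4.6 (Multivariate outputs).** If $\mathcal Y$ contains a homeomorphic copy of $[0,1]^2$ on which $\Phi$ is continuous, then (2) is misleading. In particular, every strictly proper kernel score with a continuous kernel on $\mathbb R^k$, $k\ge2$, is misleading. This includes the energy score.

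### 4.3 Classification

For $K$ classes and logits $q\in\mathbb R^K$, consider the losses $\ell(q,y)=C(q)-q_y$ (Blondel et al., 2020). We assume that $C$ is convex and differentiable, with $C(q+c\mathbf 1)=C(q)+c$. We also assume that $\sigma=\nabla C$ maps $\mathbb R^K/\mathbb R\mathbf 1$ bijectively onto the open simplex. For cross-entropy, $\sigma$ is the softmax.

**Theorem 4.7 (Substitutes).** The following are equivalent:

1. For $z\ne y$, the probability $\sigma_z(q)$ is nonincreasing in $q_y$.
2. The loss is ordered.
3. Every positively weighted sum $\sum_{i=1}^r c_i\ell(q^{(i)},y^{(i)})$ is rank-consistent on the laws whose outputs $y^{(i)}$ are independent given $X$.

If these conditions fail, a sum with $r=2$ is misleading on such a law.

## 5 Vector-quantile CPI

Theorem 4.6 rules out the kernel extensions of the CRPS, and the logarithmic loss requires densities. We now give a bounded loss that works for all output distributions.

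Let $\mathcal Y\subset\mathbb R^k$ be compact. Unbounded outputs can first be passed through a coordinatewise arctangent, which does not affect conditional independence.

**Definition 5.1 (Vector-quantile loss).** Let $\mathcal A$ be the set of 1-Lipschitz functions on $\mathcal Y$ that vanish at a fixed point. With $\xi$ uniform on the unit ball, set
$$\ell(g,y)=\mathbb E_\xi\max_{z\in\mathcal Y}\big\{\langle\xi,z-y\rangle+g(y)-g(z)\big\}.$$

This is the dual transport objective underlying vector quantile regression (Carlier et al., 2016). It takes values in $[0,2\operatorname{diam}\mathcal Y]$.

**Theorem 5.2 (Universal consistency).** The vector-quantile loss is ordered. Suppose that $y$ is not independent of $X^j$ given $X^{-j}$. Then $\psi_{\rm TSI}>0$, and the Wilcoxon power tends to one whenever $\mathrm{Exc}\to0$ and $\delta\to0$ in probability as $n\to\infty$. A nearest-neighbour learner achieves $\mathrm{Exc}\to0$ for every law of $(X,y)$.

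With the exact sampler, the test therefore has finite-sample level $\alpha$ and is consistent against every alternative. No assumption on densities, smoothness or ties is needed.

## 6 Conclusion

The type-I error of a rank test on CPI differences is controlled for every loss, but its consistency depends on the loss. The pinball, logarithmic, Brier, CRPS and vector-quantile losses are rank-consistent. The quadratic, Huber and multivariate energy losses are misleading, so a test of the mean is the safer choice for them.

Our characterizations are exact within the stated families. For arbitrary losses, ordering is sufficient but not necessary (Appendix E), and a general necessary and sufficient condition remains open.

## A Notation glossary

| Symbol | Description |
|---|---|
| $P_x$ | Law of $y$ given $X=x$ |
| $\widetilde X$ | Input with feature $j$ conditionally resampled |
| $d$ | Difference of two losses, as a function of the output |
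| $D$ | Observed loss difference |
| $\theta_W,\theta_S$ | Wilcoxon and sign drifts |
| $\Delta,\ \mathrm{Exc},\ \delta$ | Ordering defect, excess risk, sampler error |
| $\mathcal E_S$ | Energy on a finite set $S$ (Appendix C.4) |

## B Proofs on the power of the rank tests

We use two identities throughout. The pair $(X,\widetilde X)$ is exchangeable, $y$ has law $P_X$ given this pair, and $d_{x,\tilde x}=-d_{\tilde x,x}$. Hence, for every bounded odd $\varphi$,
$$\mathbb E\varphi(D)=\tfrac12\,\mathbb E\big[(P_X-P_{\widetilde X})(\varphi\circ d_{X,\widetilde X})\big].\tag{3}$$

Next, for $s,t\ne0$, the sign of $s+t$ is that of the term with larger modulus. If the moduli are equal, it is the average of the two signs. Therefore
$$\theta_W=\mathbb E\varphi_W(D),\qquad \varphi_W(t)=\operatorname{sign}(t)\big\{2\mathbb P(0<|D|<|t|)+\mathbb P(|D|=|t|)\big\}.\tag{4}$$

### B.1 Proof of Lemma 2.3

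Let $H(s,t)=\operatorname{sign}(s+t)\mathbf 1_{st\neq0}$. The observation before (4) gives $T=\sum_{i\le l}H(D_i,D_l)$. If $U$ is the U-statistic with kernel $H$, then $|2T/n^2-U|\le3/n$.

By Hoeffding (1963), a one-sided deviation of size $t$ of $U$ from $\theta_W$ has probability at most $e^{-\lfloor n/2\rfloor t^2/2}\le e^{-nt^2/6}$. We take $t=|\theta_W|/2$.

The test does not reject if $T\le0$. Since $\sum R_i^2\le n^3$, Hoeffding's inequality for random signs shows that it rejects if $2T/n^2\ge\sqrt{8\log(1/\alpha)/n}$. The condition on $n$ makes both this threshold and $3/n$ at most $|\theta_W|/4$. This proves the first claim. The second is Hoeffding's inequality for $\sum_i\operatorname{sign}(D_i)$. ∎

### B.2 Proof of Proposition 3.1

Since $\mathbb EW=1$, we have $m(x)=x^1$ and $\psi_{\rm TSI}=1$. Given $W=-1$,
$$D=(\widetilde X^1)^2+2X^1\widetilde X^1-3(X^1)^2\ \sim\ (\sqrt5-1)N_1^2-(\sqrt5+1)N_2^2,$$
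with $N_1,N_2$ independent standard normal variables.

The sum of two copies is a difference of independent exponential variables. It is positive with probability $(\sqrt5-1)/(2\sqrt5)$, so its expected sign is $-1/\sqrt5$. Thus
$$\theta_W\le0.19-0.81/\sqrt5<-1/6.$$
One copy is positive with probability $\frac2\pi\arctan\frac{\sqrt5-1}2<0.36$. Thus $\theta_S\le0.1-0.9\times0.28<0$.

Now consider the fitted procedure, with a uniform permutation $\pi$ and a fitted regression $\widehat\nu$ of $X^1$ on $X^{-1}$. The resampled coordinate is
$$X^1_{\pi(i)}+\widehat\nu(X_i^{-1})-\widehat\nu(X_{\pi(i)}^{-1}).$$
The coefficients of $\widehat\nu$ tend to zero, and those of $\widehat m$ tend to those of $m$. With probability tending to one, $\pi$ maps $\{1,2,3,4\}$ outside itself. The first four differences therefore converge in law to independent copies of $D$.

The differences are exchangeable, and $H$ is almost surely continuous at $(D,D')$. It follows that $\mathbb EU\to\theta_W$ and $\mathbb EU^2\to\theta_W^2$, so $\mathbb P(T>0)\to0$. The same argument applies to the sign test. ∎

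For the two-sided test, let $W=(2-q)/q$ with probability $q$ and $W=-1$ otherwise. The drift is continuous in $q\in[0.1,1]$ and equals $1$ at $q=1$, so it vanishes for some $q$. At that value $T/n^{3/2}$ has a centred normal limit, while the critical value divided by $n^{3/2}$ has a positive limit. The power does not tend to one.

### B.3 Proof of Theorem 3.3

First use the exact sampler. Let $\lambda$ be the law of $|D|$ restricted to $(0,\infty)$. On that half-line, define the signed measure $\mu(A)=\mathbb P(D\in A)-\mathbb P(-D\in A)$. Then $\mu\le\lambda$. Put $G(t)=\mu(t,\infty)$ for $t\ge0$.

Apply (3) to $\varphi=\mathbf 1_{(t,\infty)}+\mathbf 1_{[-t,\infty)}-1$. This gives $G(t)\ge-\Delta$. Consequently,
$$I(t):=\mu(t,\infty)+\mu[t,\infty)\ge-2\Delta\qquad(t>0).$$
By (4) and Fubini's theorem, for $s\ge0$,
$$\theta_W=\int I\,d\lambda,\qquad G(s)^2=\int_{(s,\infty)}I\,d\mu.$$
If $G(s)\ge0$, then $\lambda-\mu|_{(s,\infty)}$ is a positive measure of mass at most one. Subtracting the two identities yields
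$$\theta_W\ge G(s)^2-2\Delta.\tag{5}$$

The prediction $\widehat m(\widetilde X)$ is a function of $X^{-j}$ and independent noise. Conditioning on that noise gives
$$\int_0^\infty G(t)\,dt=\mathbb ED\ge\psi_{\rm TSI}-\mathrm{Exc}.\tag{6}$$

For an ordered loss and a Bayes model, $\Delta=\mathrm{Exc}=0$. If $\psi_{\rm TSI}>0$, then (6) gives an $s$ with $G(s)>0$. By (5), $\theta_W>0$, and Lemma 2.3 proves consistency.

For a bounded loss, $G$ vanishes on $[B,\infty)$. Hence $\sup G\ge(\psi_{\rm TSI}-\mathrm{Exc})_+/B$, which we insert in (5). Changing the sampler moves the law of $(D,D')$ by at most $2\delta$ in total variation. It therefore moves $\theta_W$ by at most $4\delta$.

Finally, ordering gives $(\widehat P_{\tilde x}-\widehat P_x)(d_{x,\tilde x}>t)\le0$. Replacing the two estimated laws by the true ones costs at most their total variation distances. Since $\widetilde X$ has the law of $X$, this proves the bound on $\Delta$. ∎

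## C Proofs of the characterizations

### C.1 Two-point problems

The *two-point problem* $(P,Q)$ has one feature, a fair coin that selects the law $P$ or $Q$ for $y$. In our constructions both laws are finitely supported. Their Bayes predictions $a,b$ are unique, up to changes that leave the loss unaltered.

With $d=\ell(b,\cdot)-\ell(a,\cdot)$, identity (3) becomes
$$\mathbb E\varphi(D)=\tfrac14(P-Q)(\varphi\circ d).\tag{7}$$
With probability $1/2$ the coin is unchanged and $D=0$. Otherwise $|D|$ has the law of $|d|$ under $(P+Q)/2$.

In finite dimension, a convex risk with a unique minimizer is bounded away from its minimum outside any ball around that minimizer. So $\psi_{\rm TSI}>0$ when the risks are convex and their unique minimizers differ.

**Lemma C.1.** Suppose that a two-point problem has $\psi_{\rm TSI}>0$ and sign drift $\tau<0$. Suppose also that there are two-point problems $(P_\varepsilon,Q_\varepsilon)$ such that, as $\varepsilon\to0$,
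$$d_{\rm TV}(P_\varepsilon,Q_\varepsilon)\to0,\qquad D_\varepsilon\to0\text{ in probability},\qquad \mathbb P(D_\varepsilon\ne0)\to\tfrac12.$$
Then the loss is misleading.

*Proof.* Add an independent second feature that selects the first problem with probability $\rho$ and $(P_\varepsilon,Q_\varepsilon)$ otherwise. The TSI of the coin remains positive.

By (4) and (7), both drifts of $D_\varepsilon$ tend to zero. If $D$ comes from the first problem and is independent of $D_\varepsilon$, then $\mathbb EH(D,D_\varepsilon)\to\tau/2$. The drifts of the mixture therefore satisfy
$$\theta_S\to\rho\tau,\qquad\limsup_{\varepsilon\to0}\theta_W\le\rho^2+\rho(1-\rho)\tau.$$
Both are negative if we first take $\rho$ small and then $\varepsilon$ small. ∎

### C.2 Proof of Theorem 4.2

Let $A$ be the matrix with columns $(1,V_i)$, and let $\mathcal V\subset\mathbb R^N$ be its row space. Let $\Gamma$ be the set of strictly positive probability vectors $P$ with $\sum_iP_iV_i=0$. By the convex hull assumption, $\dim\mathcal V=k+1$ and $\Gamma$ is nonempty. It is relatively open in an affine space with direction $\mathcal V^\perp$.

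Call $v$ *generic* if $\langle v,V_i\rangle\ne0$ for every $i$, and write $s_v(i)=\operatorname{sign}\langle v,V_i\rangle$.

**Step 1: if $s_v\notin\mathcal V$ for some generic $v$, the loss is misleading.** Put $b_\varepsilon=a+\varepsilon v$, and choose subgradients $V_i^\varepsilon$ of $\ell(\cdot,y_i)$ at $b_\varepsilon$. Convexity and differentiability at $a$ give $V_i^\varepsilon\to V_i$.

Take $P,Q\in\Gamma$. Since $A$ has full row rank, there are probability vectors $Q'_\varepsilon\to Q$ with $\sum_iQ'_{\varepsilon,i}V_i^\varepsilon=0$. Thus $a$ is Bayes for $P$, and $b_\varepsilon$ is Bayes for $Q'_\varepsilon$.

Let $M_c$ be a finitely supported law with unique Bayes prediction $c$. The laws
$$P_\varepsilon=(1-\varepsilon)P+\varepsilon M_a,\qquad Q_\varepsilon=(1-\varepsilon)Q'_\varepsilon+\varepsilon M_{b_\varepsilon}$$
have unique Bayes predictions $a$ and $b_\varepsilon$. Moreover $d(y_i)=\varepsilon\langle v,V_i\rangle+o(\varepsilon)$. By (7), the sign drift tends to $\frac14(P-Q)s_v$.

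As $s_v\notin\mathcal V$, we can choose $P,Q\in\Gamma$ that make this limit negative. The same construction with $P=Q$ gives the second family required in Lemma C.1.

**Step 2: suppose $s_v\in\mathcal V$ for all generic $v$.** The vectors $V_i$ lie on $r\ge k$ lines through the origin. Orient each line $J$ by a vector $u_J$. Define $\chi_J(i)=\operatorname{sign}\langle u_J,V_i\rangle$ if $V_i\in J$, and $\chi_J(i)=0$ otherwise.

Choose $v_0$ orthogonal to $J$ and to none of the other lines, with $v_0=0$ if $k=1$. For small $t>0$,
$$s_{v_0+tu_J}-s_{v_0-tu_J}=2\chi_J.$$
So the $\chi_J$ belong to $\mathcal V$. They are linearly independent, since their supports are disjoint.

Suppose first that no line has gradients on both of its rays. As $0$ is in the convex hull, $r\ge k+1$. Hence $r=k+1$ and the $\chi_J$ span $\mathcal V$. Each coordinate of $i\mapsto V_i$ is then constant on each ray. The gradients are distinct, so $N=k+1$.

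Otherwise $\mathbf 1$ is not in the span of the $\chi_J$. Hence $r=k$, and
$$V_i=c+\sum_J\chi_J(i)c_J$$
for some vectors $c,c_J$. The $k$ lines are linearly independent, so a positive relation $\sum P_iV_i=0$ forces each line to have gradients on both rays. The gradients on $J$ are then exactly $c\pm c_J$, and $N=2k$. Their midpoint $c$ lies on every line, so $c=0$ if $k\ge2$. If $k=1$, then $N=k+1$. ∎

### C.3 Proof of Theorem 4.3

Point masses show that Assumption 4.1 holds. Suppose the loss is not misleading. Take $y,y'<a<y''$ with all three losses differentiable at $a$. The first two derivatives are positive and the third is negative. Theorem 4.2 excludes $N=3$, so the first two are equal.

Taking $y''$ to be an integer, this holds for all but countably many $a>\max(y,y')$. By right continuity, the right derivative of $\ell(\cdot,y)$ at $a$ has a common value $w_+(a)$ for all $y<a$. Likewise it has a common value $-w_-(a)$ for all $y>a$. Integration gives (1), and convexity gives the monotonicity of $w_\pm$. If the loss depends only on $y-a$, both functions are constant.

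Conversely, assume (1). Let $a,b$ be Bayes for $P,Q$. By symmetry we may suppose $a<b$. Then
$$d(y)=\int_a^b\big\{w_+(t)\mathbf 1_{y\le t}-w_-(t)\mathbf 1_{y>t}\big\}\,dt$$
is a nonincreasing function of $y$ clipped to $[a,b]$.

Let $F_P$ be the distribution function of $P$. The risk under $P$ is convex, with derivative $(w_++w_-)(F_P-\Lambda)$ almost everywhere, and similarly for $Q$. Optimality gives $F_P\ge\Lambda\ge F_Q$ almost everywhere on $(a,b)$. By right continuity, $F_P\ge F_Q$ on $[a,b)$. The clipped output is thus stochastically smaller under $P$, and $d$ is stochastically larger. ∎

### C.4 Proof of Theorem 4.5

**Networks and simplices.** We first recall Fiedler's correspondence. For a finite $S\subset\mathcal Y$ with $\Phi(S)$ affinely independent, define
$$\mathcal E_S(u)=\min\big\{\|v\|^2:\ \langle v,\Phi\rangle-u\text{ is constant on }S\big\},\qquad u\in\mathbb R^S.$$
This quadratic form vanishes exactly on the constants. It can therefore be written as
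$$\mathcal E_S(u)=\sum_{\{y,z\}\subset S}w_{yz}(u_y-u_z)^2$$
with real coefficients. By Cauchy–Schwarz,
$$(u_y-u_z)^2\le\mathcal E_S(u)\,\|\Phi(y)-\Phi(z)\|^2,\tag{8}$$
with equality for $u=\langle\Phi(y)-\Phi(z),\Phi\rangle$. If all $w_{yz}\ge0$, this is the variational formula identifying the squared distances as effective resistances.

Conversely, suppose the squared distances on $S$ are the effective resistances of a connected network with Laplacian $L$. Then $\Phi(S)$ is congruent to the affinely independent set $\{(L^+)^{1/2}e_y\}$, and $\mathcal E_S(u)=u^\top Lu$. So the resistance condition holds exactly when every finite $\Phi(S)$ is affinely independent with all $w_{yz}\ge0$.

Let $h$ be a signed measure on $S$ of mass zero, and put $v=\sum_yh_y\Phi(y)$ and $u=\langle v,\Phi\rangle$. The vector $v$ lies in the span of the differences $\Phi(y)-\Phi(z)$, so it attains the minimum defining $\mathcal E_S(u)$. Polarization gives
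$$\sum_yh_yf_y=\sum_{\{y,z\}}w_{yz}(u_y-u_z)(f_y-f_z)\qquad(f\in\mathbb R^S).\tag{9}$$
Up to an additive constant, every $u\in\mathbb R^S$ arises in this way.

**Sufficiency.** For $a=P\Phi$ and $b=Q\Phi$,
$$d=2\Big\langle a-b,\ \Phi-\frac{a+b}2\Big\rangle.\tag{10}$$
Let $\varphi$ be bounded, Lipschitz and nondecreasing. If $P,Q$ are finitely supported, apply (9) with $h=P-Q$:
$$(P-Q)(\varphi\circ d)=\tfrac12\sum_{\{y,z\}}w_{yz}(d_y-d_z)\big(\varphi(d_y)-\varphi(d_z)\big)\ge0.$$

For general $P,Q$, apply this inequality to empirical measures of growing samples. By the strong law in Hilbert space, the corresponding functions (10) almost surely differ from $d$ by at most $o(1)(1+\|\Phi\|)$. The inequality therefore passes to the limit. Such functions $\varphi$ determine the stochastic order, so the loss is ordered.

**Necessity.** Suppose the condition fails on $S$. We find $h$ of mass zero such that the associated $u$ has a unique maximizer $y_0$, while $h_{y_0}<0$.

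- If $\Phi(S)$ is affinely dependent, take $h^0\neq0$ of mass zero with $\sum h^0_y\Phi(y)=0$, and restrict $S$ to its support. Since $\Phi$ is injective, some $h$ makes $u$ injective on $S$. Let $y_0$ be its maximizer. Adding a multiple of $h^0$ to $h$ makes $h_{y_0}<0$ without changing $u$.
- Otherwise some $w_{y_0z}$ is negative. Take $u=\mathbf 1_{y_0}-c\mathbf 1_z$ with $c>0$. By (9), $h_{y_0}=\sum_{z'\ne y_0}w_{y_0z'}+c\,w_{y_0z}$, which is negative for large $c$.

Let $M$ put mass $1-\kappa$ on $y_0$ and spread $\kappa$ uniformly over the rest of $S$. Set $P=M+\varepsilon h$ and $Q=M-\varepsilon h$, with $\varepsilon>0$ small enough that both are probability laws. Then $\psi_{\rm TSI}=\|a-b\|^2/4>0$, and (10) gives $d=4\varepsilon(u-Mu)$.

For small $\kappa$, we have $0<d(y_0)<-d(z)$ for all $z\ne y_0$. Hence
$$\varphi_W(d(y_0))=\frac{1-\kappa}2,\qquad \varphi_W(d(z))\in[-1,-1+\kappa].$$
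Using (7) and $\sum_{z\ne y_0}h_z=-h_{y_0}$, we obtain
$$\theta_S=\varepsilon h_{y_0},\qquad\theta_W=\varepsilon\big(\tfrac34h_{y_0}+O(\kappa)\big),$$
where the implied constant depends only on $h$. Both drifts are negative for small $\kappa$. ∎

### C.5 Proof of Theorem 4.6

By Theorem 4.5, it suffices to show that $\|\Phi(y)-\Phi(z)\|^2$ cannot be a resistance metric on $[0,1]^2$. This is in the spirit of dimension bounds for Dirichlet forms (Hino, 2013). We give a direct proof by contradiction.

For a function $u$ on the square, let $\mathcal E(u)=\sup_S\mathcal E_S(u)$, and let $\mathcal F=\{u:\mathcal E(u)<\infty\}$. This is a vector space, and its elements are continuous by (8). It contains the constants and the functions $\langle v,\Phi\rangle$, so it separates points. Since the conductances are nonnegative, $\mathcal E(|u|)\le\mathcal E(u)$. By the lattice form of the Stone–Weierstrass theorem, $\mathcal F$ is dense in $C([0,1]^2)$.

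Choose $u_1,u_2\in\mathcal F$ uniformly within $1/4$ of the two coordinate functions. Put $u=(u_1,u_2)$ and $E=\mathcal E(u_1)+\mathcal E(u_2)>0$. For $c\in[1/4,3/4]^2$, the map $y\mapsto c+y-u(y)$ sends the square into itself. Brouwer's theorem gives a point with $u(y)=c$.

Take an $r\times r$ grid of spacing $1/(2r)$ in $[1/4,3/4]^2$. Let $S$ contain one preimage of each grid point. Then
$$\sum_{y\in S}\mathcal E_S(\mathbf 1_y)=2\sum_{\{y,z\}}w_{yz}\le8r^2\sum_{\{y,z\}}w_{yz}|u(y)-u(z)|^2\le8r^2E.$$
So at least $r^2/2$ points of $S$ satisfy $\mathcal E_S(\mathbf 1_y)\le16E$. By (8), their images under $\Phi$ have pairwise squared distances at least $1/(16E)$. As $r$ is arbitrary, this contradicts the compactness of $\Phi([0,1]^2)$.

For the last statement, a strictly proper kernel score distinguishes point masses, so its encoding is injective. ∎

### C.6 Proof of Theorem 4.7

A vector $q$ is Bayes for $P$ exactly when $\sigma(q)=P$. For $P=\sigma(q)$ and $Q=\sigma(q')$, the function $d$ equals $q-q'$ up to a constant.

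**(1) implies (2).** This is a standard argument in demand theory. Let $A=\{d>t\}$, and shift $q$ by a constant so that $A=\{y:q_y>q'_y\}$. Pass from $q'$ to $q$ in two stages. First raise the coordinates in $A$, which cannot increase any probability outside $A$. Then lower the other coordinates, which cannot decrease any probability in $A$. Hence $P(A)\ge Q(A)$.

**(2) implies (1).** Let $q=q'+se_y-\varepsilon e_z$ with $s,\varepsilon>0$. The unique minimizer of $d$ is $z$, so ordering gives $\sigma_z(q)\le\sigma_z(q')$. Let $\varepsilon\to0$ and use the continuity of $\sigma$.

**(2) implies (3).** Positively weighted sums of independent variables preserve stochastic order. Thus $\Delta=0$ for a Bayes model, and (5) and (6) give $\theta_W>0$ when $\psi_{\rm TSI}>0$.

**If (2) fails, a two-output loss is misleading.** Take $P,Q,t$ with $P(d>t)<Q(d>t)$. Increasing $t$ slightly, we may assume that it is nonzero and is not a value of $d$.

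For the second output, take $P_2=\sigma(q_2)$ and $Q_2=\sigma(q_2+se_1)$. Choose $s$ with the sign of $t$, and choose both laws to give class 1 probability above $1-\kappa$. The second loss difference at that class is
$$d_2(1)=\int_0^s\big(\sigma_1(q_2+ve_1)-1\big)\,dv,$$
which has the sign of $-t$. Use the positive weights $c_1=1$ and $c_2=-t/d_2(1)$.

Under both $P\otimes P_2$ and $Q\otimes Q_2$, the total loss difference equals $d(y^{(1)})-t$ with probability above $1-\kappa$. By (7),
$$\theta_S=\tfrac12(P-Q)(d>t)+O(\kappa),$$
which is negative for small $\kappa$. The TSI is positive by Appendix C.1, after fixing one logit of each output.

To apply Lemma C.1, compare the first-output logits $q$ and $q+\varepsilon e_1$, keeping the second output fixed. The two laws converge to each other. The loss difference is $\varepsilon(\sigma_1(q)-\mathbf 1_{y^{(1)}=1})+o(\varepsilon)$, which is nonzero and tends to zero. ∎

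## D Proof of Theorem 5.2 (Universal consistency)

**Bayes predictions.** For $g\in C(\mathcal Y)$, put $g^*(u)=\max_z\{\langle u,z\rangle-g(z)\}$. Since $\mathbb E\xi=0$,
$$\ell(g,y)=g(y)+\mathbb Eg^*(\xi).$$
This expression is continuous in $g$ and unchanged by adding constants. The set $\mathcal A$ is compact by Arzelà–Ascoli, so Bayes predictions exist. They can be selected measurably by the measurable maximum theorem.

For any $g\in C(\mathcal Y)$, the function $\bar g(y)=\max_{|u|\le1}\{\langle u,y\rangle-g^*(u)\}$ is 1-Lipschitz. It satisfies $\bar g\le g$, and $\bar g^*\le g^*$ on the unit ball. A Bayes prediction in $\mathcal A$ therefore minimizes the risk over all of $C(\mathcal Y)$.

Every maximizer defining $g^*(u)$ is a subgradient of $g^*$ at $u$, and $g^*$ is differentiable almost everywhere. Hence the maximizer $Z_g$ at $u=\xi$ is almost surely unique. For $f\in C(\mathcal Y)$, the envelope theorem and dominated convergence give
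$$\frac{d}{dt}\Big|_{t=0}P\ell(g+tf,\cdot)=Pf-\mathbb Ef(Z_g).$$
It follows that $Z_g\sim P$ whenever $g$ is Bayes for $P$.

In particular, a Bayes prediction determines the law. Suppose $\psi_{\rm TSI}=0$. A Bayes model based on $X^{-j}$ is then almost surely Bayes for $P_X$. So $P_X$ is a function of $X^{-j}$, which is conditional independence.

**Ordering.** Let $g,g'$ be Bayes for $P,Q$, and construct $Z=Z_g$ and $Z'=Z_{g'}$ from the same $\xi$. We use the usual exchange argument of optimal transport:
$$\langle\xi,Z\rangle-g(Z)\ge\langle\xi,Z'\rangle-g(Z'),\qquad \langle\xi,Z'\rangle-g'(Z')\ge\langle\xi,Z\rangle-g'(Z).$$
By uniqueness, both inequalities are almost surely strict unless $Z=Z'$. Since $d=g'-g$ up to a constant, adding them shows that almost surely
$$Z=Z'\quad\text{or}\quad d(Z)>d(Z').\tag{11}$$
The loss is therefore ordered.

**Estimated models.** Fix $P,Q$. Let $g_n,g_n'\in\mathcal A$ have excess risks tending to zero under $P$ and $Q$ respectively, and let $d_n=\ell(g'_n,\cdot)-\ell(g_n,\cdot)$. Every subsequence has a further subsequence along which $g_n,g'_n$ converge uniformly to Bayes predictions $g,g'$. Along it $d_n\to d$ uniformly, and (11) gives
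$$0\le\sup_t\,(Q-P)(d_n>t)\le\mathbb P\big(d_n(Z)<d_n(Z')\big)\to0.\tag{12}$$
So the supremum tends to zero along the whole sequence.

Now take any sequence of models with $\mathrm{Exc}\to0$. The pointwise excess risks are nonnegative. Every subsequence thus has a further subsequence along which they vanish almost surely at both $X$ and $\widetilde X$. By (12) and dominated convergence, $\Delta\to0$.

This holds for every deterministic sequence of models. Hence $\mathrm{Exc}\to0$ in probability implies $\Delta\to0$ in probability. With $B=2\operatorname{diam}\mathcal Y$, Theorem 3.3 gives $\theta_W\ge\psi_{\rm TSI}^2/(2B^2)$ with probability tending to one over the training data. By Lemma 2.3, the power tends to one.

**A universal learner.** Let $\widehat P_x$ be the empirical output law of the $r$ nearest neighbours of $x$, with ties broken at random, where $r\to\infty$ and $r/n_{\rm train}\to0$. Stone's (1977) theorem states that $\mathbb E|(\widehat P_X-P_X)g|\to0$ for every bounded measurable $g$ and every law of $(X,y)$.

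Let $\widehat m(x)$ be Bayes for $\widehat P_x$. Its excess risk at $x$ is at most $2\sup_{g\in\mathcal A}|(\widehat P_x-P_x)g|$. Applying Stone's theorem to finite nets of the compact set $\mathcal A$ shows that the expected excess risk tends to zero. ∎

## E An explicit rank-consistent loss that is not ordered

Consider the 0–1 loss. Since $D\in\{-1,0,1\}$, we have $\theta_W=\mathbb P(D\ne0)\,\mathbb ED$. By (6), this is positive for a Bayes model whenever $\psi_{\rm TSI}>0$.

However, $P=(0.4,0.3,0.3)$ and $Q=(0.45,0.55,0)$ have Bayes predictions $1$ and $2$, and
$$P(d>0)=0.4<0.45=Q(d>0).$$
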